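# Wider Networks Need Fewer Examples in Agnostic Learning with Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, at every width $k$ and up to logarithmic factors, the sample complexity of agnostically learning two-layer networks with squared loss when the hypothesis must be a network of the same width. For inputs on the $d$-dimensional sphere, $d\ge2$, and output weights of total size at most one, it is
$$\frac{\kappa+\ln(1/\delta)}{\kappa^{1+\beta}\epsilon^{2}},\qquad \kappa=\min\{k,\epsilon^{-1/(1+\beta)}\}.$$
Here $\epsilon$ is the accuracy, $\delta$ is the probability of failure, and $\beta=1/d$ for threshold units and $3/d$ for ReLU units. Thus the sample complexity *decreases* polynomially with the width until it reaches that of the convex hull. The upper bound has no logarithmic factor, and it holds with $\beta=1/d$ for convex combinations of $k$ functions from any bounded class of pseudo-dimension $d$. The lower bound rests on a bounded target for which exponentially many well separated networks are all nearly optimal.

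*Index Terms* - Agnostic learning, sample complexity, neural networks, overparametrization, convex hull.

## 1 Introduction

In agnostic learning nothing is assumed about the distribution of the examples, and the learner must return a member of a given class that is nearly as good as the best one. Lee, Bartlett and Williamson [15] observed that, with squared loss, a larger class can be easier to learn in this sense. A finite class with at least two members needs on the order of $1/\epsilon^2$ examples, while its convex hull needs only about $1/\epsilon$. They traced the difference to targets that have two best approximations.

Between a class $F$ and its convex hull lie the classes $\mathrm{co}_k(F)$ of convex combinations of $k$ members. These are the classes used in practice, since they include two-layer networks of width $k$ with bounded weights. They are usually not convex for any finite $k$, so the distinction between convex and non-convex classes does not say how their sample complexity depends on $k$. Counting parameters gives a bound that grows with $k$ [1]. Measuring the size of the weights gives a bound that is independent of $k$ [5, 7, 2].

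We show that the sample complexity in fact falls as $k$ grows, and we find the exact exponent. Table 1 gives the results for ReLU networks. (The definitions are in Section 2.)

| *Learning Problem* | *Sample Complexity* |
|---|---|
| Regression, unlimited width (target in the class) | $\Theta(\epsilon^{-(2d+3)/(d+3)})$ [21, 27] |
| Agnostic, width $k$ (by counting parameters) | $O(k/\epsilon^2)$ [1] |
| Agnostic, width $k$ (by the size of the weights) | $O(1/\epsilon^2)$ [7, 2] |
| Agnostic, width $k$ | $\Theta(\kappa^{-3/d}/\epsilon^2)$ [this paper] |
| Agnostic, width $k$, arbitrary hypotheses allowed | $\Theta(\kappa/\epsilon)$ [22, this paper] |

Table 1: ReLU networks, with $\kappa=\min\{k,\epsilon^{-d/(d+3)}\}$. Here $d$ and $\delta$ are fixed and logarithmic factors are omitted.

The decrease occurs although a wider network has to compete with a better benchmark. Its cause is that all good networks of width $k$ lie close to the projection of the target onto the convex hull. As $k$ grows, this neighbourhood shrinks quickly enough to outweigh the added parameters.

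Earlier work treats the two ends of the range. Mendelson [18] obtained rates better than $1/\epsilon^2$ for convex hulls of classes with finite pseudo-dimension. Regression with networks is studied in [14, 21, 27]. For non-convex classes, Mendelson and Williamson [19] obtained fast rates for targets far from those with several best approximations. They also found a gap in the proof of the general lower bound of [15], which we do not use. The exponent $\beta$ comes from the approximation theorems of Makovoz [16], Bach [2], and Siegel and Xu [24]. The principle that averaging makes a set nearly convex goes back to Shapley, Folkman and Starr [25], and was applied to the optimization of networks in [28]. Test error that falls with the width has been observed in experiments [20]. We know of no earlier proof that the distribution-free sample complexity of these networks falls with the width.

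Section 2 fixes the model. Section 3 gives the lower bound, whose main construction is in the Appendix. Section 4 gives the upper bound for general classes, and Section 5 discusses the results.

## 2 Definitions and Learning Model

Examples $(X,Y)$ are drawn independently from a distribution $P$ on $\mathcal X\times[-2,2]$. Let $Q$ be the distribution of $X$, and call $y(x)=\mathbf E[Y|X=x]$ the *target*. Norms and inner products of functions are those of $L_2(Q)$. The expected loss $\mathcal L(f)=\mathbf E(Y-f(X))^2$ equals $\|f-y\|^2$ plus a constant. We make the usual measurability assumptions, as in [15].

Let $G$ be a class of functions from $\mathcal X$ to $[-1,1]$. A function $f$ is *$\epsilon$-optimal* if $\mathcal L(f)\le\inf_G\mathcal L+\epsilon$. The *sample complexity* $m(G,\epsilon,\delta)$ is the least $n$ for which some algorithm, given $n$ examples from any $P$, returns an $\epsilon$-optimal member of $G$ with probability at least $1-\delta$. The algorithm may be randomized. We write $m^\circ(G,\epsilon,\delta)$ for the corresponding quantity when any function may be returned. Clearly $m^\circ\le m$.

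The convex hull of $F$ is $\mathrm{co}(F)=\mathrm{co}_\infty(F)=\bigcup_k\mathrm{co}_k(F)$. We measure the non-convexity of $G$ by its *defect*
$$\Gamma(G)=\sup_P\Big(\inf_G\mathcal L-\inf_{\mathrm{co}(G)}\mathcal L\Big).$$

**Definition 1** *Let $d\ge2$ and let $\mathcal X=S^d$ be the unit sphere of $\mathbb R^{d+1}$. Let $\sigma(t)=t^s1\{t>0\}$, where $s=0$ (threshold units) or $s=1$ (ReLU units). The networks of width $k$ are*
$$\mathcal N_k=\Big\{x\mapsto\sum_{i=1}^kv_i\,\sigma(\theta_i\cdot x):\ \theta_i\in S^d,\ \sum_i|v_i|\le1\Big\}.$$

Note that $\mathcal N_k=\mathrm{co}_k(\mathcal N_1)$, and put $\mathcal N_\infty=\mathrm{co}(\mathcal N_1)$. For ReLU units, homogeneity shows that $\mathcal N_k$ is also the class given by the weight decay constraint $\frac12\sum_i(v_i^2+|\theta_i|^2)\le1$, with $\theta_i\in\mathbb R^{d+1}$.

For networks we set $\beta=(2s+1)/d$. Throughout, $\kappa=\min\{k,\epsilon^{-1/(1+\beta)}\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $d$, or on the constants of Definition 7, but never on $k$, $\epsilon$, $\delta$ or $P$.

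## 3 Lower Bound for Networks of Every Width

**Theorem 2** *There are $C$ and $\epsilon_0>0$, depending only on $d$, such that for all $1\le k\le\infty$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/8$,*
$$m(\mathcal N_k,\epsilon,\delta)\ge\frac{1}{\ln^C(1/\epsilon)}\cdot\frac{\kappa+\ln(1/\delta)}{\kappa^{1+\beta}\epsilon^2},\qquad m^\circ(\mathcal N_k,\epsilon,\delta)\ge\frac{1}{\ln^C(1/\epsilon)}\cdot\frac{\kappa+\ln(1/\delta)}{\epsilon}.$$

As in [15], we start from a target with tied approximations and perturb it slightly, so that the learner must detect the perturbation. Two tied networks are enough for the term $\ln(1/\delta)$. For the term $\kappa$ we need a whole cube of them.

**Definition 3** *Fix $Q$. A $(J,\rho)$-cube in $G$ is a family of members of $G$ of the form $f_\tau=\bar f+\phi_\tau$, where $\phi_\tau=\sum_{j=1}^J\tau_j\phi_j$ and $\tau\in\{-1,1\}^J$, such that for all $u\in\mathbb R^J$,*
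$$\frac{\rho^2}{J}|u|^2\le\Big\|\sum_ju_j\phi_j\Big\|^2\le\frac{8\rho^2}{J}|u|^2.\tag{1}$$
*The cube is $\epsilon$-tied if there is a target $y$, with $|y|\le5/4$, for which every $f_\tau$ is $\epsilon$-optimal in $G$.*

**Lemma 4** *Suppose that $G$ contains a $(J,\rho)$-cube, $\epsilon\le\rho^2/8$ and $\delta\le1/8$.*

1. *If the cube is $\epsilon$-tied, then $\displaystyle m(G,\epsilon,\delta)\ge c\,\frac{\rho^2}{\epsilon^2}\Big(\frac{J\rho^2}{\rho^2+\Gamma(G)}+\ln\frac1\delta\Big)$.*
2. *In any case, $m^\circ(G,\epsilon,\delta)\ge c\,(J+\ln(1/\delta))/\rho^2$.*

**Proof.** For the first part, let $\gamma=2\epsilon/\rho^2\le1/4$ and $y_\tau=y+\gamma\phi_\tau$. Since $\phi_\tau=(f_\tau-f_{-\tau})/2$, we have $|y_\tau|\le3/2$. Let $P_\tau$ have marginal $Q$, labels $\pm2$ and target $y_\tau$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\tau\|P_{\tau'})\le\|y_\tau-y_{\tau'}\|^2\le C\epsilon^2/\rho^2.$$

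Suppose $f\in G$ is $\epsilon$-optimal for $y_\tau$. Since $f_\tau$ is $\epsilon$-optimal for $y$,
$$\epsilon\ge\|f-y_\tau\|^2-\|f_\tau-y_\tau\|^2\ge-\epsilon+2\gamma\langle\phi_\tau,f_\tau-f\rangle .$$
Together with $\|\phi_\tau\|\ge\rho$, this gives
$$\langle\phi_\tau,f-\bar f\rangle\ge\rho^2/2.\tag{2}$$
No $f$ satisfies (2) for both $\tau$ and $-\tau$, so a successful learner distinguishes $P_\tau$ from $P_{-\tau}$. If it uses $n$ examples, the Bretagnolle–Huber inequality [26] gives $2\delta\ge\frac12\exp(-Cn\epsilon^2/\rho^2)$. Hence
$$n\epsilon^2/\rho^2\ge c\ln(1/\delta).\tag{3}$$

Let $\Pi$ be the projection onto the closure of $\mathrm{co}(G)$. Every $g\in G$ satisfies $\|g-\Pi y\|^2\le\|g-y\|^2-\|\Pi y-y\|^2$, and likewise with $y_\tau$ in place of $y$. So $\|f_\tau-\Pi y\|^2$ and $\|f-\Pi y_\tau\|^2$ are both at most $\Gamma(G)+\epsilon$. As $\Pi$ is 1-Lipschitz,
$$\|f-\bar f\|^2\le B:=C(\rho^2+\Gamma(G)).\tag{4}$$
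For a fixed $f$ satisfying (4), the upper bound in (1) gives $\sum_j\langle\phi_j,f-\bar f\rangle^2\le8\rho^2B/J$. By Hoeffding's inequality, (2) then holds for at most a fraction $\exp(-J\rho^2/(64B))$ of the vectors $\tau$. Fano's inequality, with $\tau$ uniform, yields
$$Cn\epsilon^2/\rho^2\ge(1-\delta)\frac{J\rho^2}{64B}-\ln2 .$$
Adding a multiple of (3) proves the first part.

For the second part, take $y_\tau=f_\tau$. Any $\epsilon$-optimal function $f$ has $\|f-f_\tau\|^2\le\rho^2/8$. This gives (2), and it gives (4) with $B=16\rho^2$. The divergences are now at most $C\rho^2$, and the rest of the argument is unchanged. □

For narrow networks, a tie obtained from symmetry is enough.

**Lemma 5** *For every finite $k$ and every $\epsilon>0$, there is a distribution $Q$ for which $\mathcal N_k$ contains an $\epsilon$-tied $(1,\rho)$-cube with $\rho\ge ck^{-7}$.*

**Proof.** Let $Q$ be uniform on a great circle, parametrized by the angle $t$. Choose $q\in\{6k,6k+1\}$ with $q-s$ odd, and let $y=\cos qt$. Direct integration shows that $a=\langle\sigma(\cos t),y\rangle$ satisfies $|a|\ge1/(\pi q^2)$. The network $a\sigma(\cos t)$ improves on the zero function by at least $a^2$. So a network $f\in\mathcal N_k$ that is $\min\{\epsilon,a^2/2\}$-optimal has $\langle f,y\rangle\ge cq^{-4}$.

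Let $T$ be the rotation by $2\pi/q$. All the networks $f\circ T^i$ have the same loss. Put $\Delta=\max_i\|f-f\circ T^i\|$, and divide the circle into $q$ equal arcs. Since $f$ has at most $2k$ breakpoints, some union $I\cup TI$ of two consecutive arcs has none in its interior. The periodicity of $y$ gives
$$\Big|\langle f,y\rangle-q\int_Ify\,dQ\Big|\le q\Delta .$$
If $s=0$, then $f$ is constant on $I$ and the integral vanishes. If $s=1$, then $f=A\cos(t-t_0)$ on $I\cup TI$. The norm of $f-f\circ T$ restricted to $I$ is then at least $c|A|q^{-5/2}$, while $|q\int_Ify\,dQ|\le|A|$. In both cases $\langle f,y\rangle\le Cq^{5/2}\Delta$, so $\Delta\ge ck^{-7}$. The network $f$ and its farthest rotation form the cube. □

The next lemma is the main step, and it is proved in the Appendix. Put $L=\lceil\ln^2(1/\epsilon)\rceil$. We write $u\preceq v$ if $u\le L^Cv$, and $u\approx v$ if both $u\preceq v$ and $v\preceq u$.

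**Lemma 6** *Let $Q$ be uniform on $S^d$. There is a constant $C_0$ such that, for all sufficiently small $\epsilon$ and all $L^{C_0}\le k\le1/\epsilon$, the class $\mathcal N_k$ contains an $\epsilon$-tied $(J,\rho)$-cube with $J=\lfloor k/L\rfloor$ and $\rho^2\approx k^{-1-\beta}$.*

We also need the bound $\Gamma(\mathcal N_k)\le Ck^{-1-\beta}$, which follows from Lemmas 9 and 10 below.

**Proof (Theorem 2).** Choose an integer $k'\approx\epsilon^{-1/(1+\beta)}$, no larger than $\epsilon^{-1/(1+\beta)}$, such that the cubes of Lemma 6 have $\rho^2\ge8\epsilon$ whenever $k\le k'$. For small $\epsilon$ we have $k'\ge L^{C_0}$.

We begin with $m^\circ$. If $k\ge L^{C_0}$, take the cube of Lemma 6 for the width $\min\{k,k'\}$. Otherwise take the cube $\{\pm\sigma(\theta\cdot x)\}$, with $J=1$ and $Q$ uniform. In either case the cube lies in $\mathcal N_k$ and $J\approx\kappa$. Multiplying it by a number in $(0,1]$ keeps it in $\mathcal N_k$ and makes $\rho^2=8\epsilon$. The second part of Lemma 4 gives the bound.

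For $m$ there are three cases.

- If $k<L^{C_0}$, apply the first part of Lemma 4 to the cube of Lemma 5, which has $\rho\approx1$.
- If $L^{C_0}\le k\le k'$, apply it to the cube of Lemma 6, for which $\Gamma(\mathcal N_k)\preceq\rho^2$.
- If $k>k'$, then $\kappa^{1+\beta}\epsilon\approx1$, and the claim follows from $m\ge m^\circ$. □

## 4 Learning Convex Combinations

The upper bound needs only a multiscale description of the base class, similar to those used in [3, 24]. Write $\mathrm{aco}(H)$ for the convex hull of $H\cup(-H)$.

**Definition 7** *A class $F$ of functions into $[-1,1]$ has* approximation exponent $\beta>0$ *if there is a constant $A\ge1$ such that, for every $Q$, there are sets $H_0,H_1,\ldots\subseteq L_2(Q)$ with the following properties for all $j\ge0$.*

1. *$|H_j|\le A2^j$, and $\|u\|^2\le A2^{-\beta j}$ for all $u\in H_j$.*
2. *Every $f\in F$ is within squared distance $A2^{-\beta j}$ of $\mathrm{aco}(H_0)+\cdots+\mathrm{aco}(H_j)$.*

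**Theorem 8** *Suppose $F$ has approximation exponent $\beta$. Then for all $1\le k\le\infty$ and $0<\epsilon,\delta<1$,*
$$m(\mathrm{co}_k(F),\epsilon,\delta)\le C\,\frac{\kappa+\ln(1/\delta)}{\kappa^{1+\beta}\epsilon^2}.$$
*The bound is attained by any algorithm that minimizes the empirical loss over $\mathrm{co}_k(F)$ to within $\epsilon/3$.*

We first identify classes to which the theorem applies.

**Lemma 9** *A class of functions into $[-1,1]$ with pseudo-dimension $d\ge1$ has approximation exponent $1/d$. The class $\mathcal N_1$ has approximation exponent $(2s+1)/d$.*

**Proof.** By Haussler's packing theorem [13], a bounded class of pseudo-dimension $d$ has a $t$-cover of size at most $Ct^{-d}$ in $L_1(Q)$, for every $Q$ and $0<t\le1$. For $d>1$, the same bound holds for any family of indicator functions that induces $O(n^d)$ patterns on $n$ points [17, Lemma 5.14].

For the first claim, let $T_j\subseteq F$ be a $2^{-j/d}$-cover. Give each member of $T_j$ a nearest member of $T_{j-1}$ as its parent. Let $H_0=T_0$, and let $H_j$ consist of the differences between the members of $T_j$ and their parents. Both properties follow from $\|f-g\|^2\le2\int|f-g|\,dQ$.

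For the second claim, let $I_\theta(x)=1\{\theta\cdot x>0\}$. These functions induce $O(n^d)$ patterns on $n$ points. Apply the packing theorem to the average of $Q$ and the uniform distribution. Under the latter, $I_\theta\ne I_{\theta'}$ with probability at least $|\theta-\theta'|/\pi$. We obtain covers $T_j\subseteq S^d$ of size at most $C2^j$, with parents as before.

Given $\theta$ and $j$, let $\theta_j$ be the member of $T_j$ nearest to $\theta$ in this metric, and let $\theta_{j-1},\ldots,\theta_0$ be its ancestors. For $i\le j$, both $|\theta-\theta_i|$ and $Q(I_\theta\ne I_{\theta_i})$ are at most $C2^{-i/d}$. Now
$$\sigma(\theta\cdot x)=(\theta\cdot x)^s\Big(I_{\theta_0}+\sum_{i=1}^j(I_{\theta_i}-I_{\theta_{i-1}})+(I_\theta-I_{\theta_j})\Big).$$
For $s=0$ this is the required decomposition.

For $s=1$, write $\theta\cdot x=\theta_i\cdot x+(\theta-\theta_i)\cdot x$ in the $i$th term. Where $I_{\theta_i}\ne I_{\theta_{i-1}}$, we have $|\theta_i\cdot x|\le|\theta_i-\theta_{i-1}|$. So the $i$th term is a combination, with bounded coefficients, of the $d+2$ functions
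$$(\theta_i\cdot x)(I_{\theta_i}-I_{\theta_{i-1}}),\qquad 2^{-i/d}x_a(I_{\theta_i}-I_{\theta_{i-1}})\quad(1\le a\le d+1).$$
These depend only on $\theta_i$, and their squared norms are at most $C2^{-3i/d}$. Constant multiples of them form $H_i$. The initial term is a bounded combination of the functions $x_aI_{\theta_0}$, and the last term has squared norm at most $C2^{-3j/d}$. Finally, multiplication by an output weight in $[-1,1]$ preserves each set $\mathrm{aco}(H_i)$. □

The next lemma is an agnostic form of Makovoz's theorem [16], of the kind asked for in [15, Section 5]. Its proof adapts the trace argument used in iterated rounding [4].

**Lemma 10** *If $F$ has approximation exponent $\beta$, then $\Gamma(\mathrm{co}_k(F))\le Ck^{-1-\beta}$.*

**Proof.** Since the loss is bounded, we may assume that $k$ exceeds a constant. Let $E$ be the span of $H_0\cup\cdots\cup H_j$, where $2^j$ is a suitably small constant multiple of $k$. Then $D:=\dim E+2\le k/4$, and every member of $F$ is within squared distance $\lambda=Ck^{-\beta}$ of $E$.

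Let $g=\sum_ip_i^0f_i\in\mathrm{co}(F)$. By repeating functions, we may assume that $p_i^0\le2/k$. Let $r_i$ be the component of $f_i$ orthogonal to $E$, and let $f_p=\sum_ip_if_i$. Consider the polytope of vectors $p$ with $0\le p_i\le2/k$ that satisfy the $D$ linear equations
$$\sum_ip_i=1,\qquad f_p-g\perp E,\qquad\langle f_p-g,g-y\rangle=0 .$$
On this polytope, $\mathcal L(f_p)-\mathcal L(g)=\|f_p-g\|^2=\|\sum_i(p_i-p_i^0)r_i\|^2$. Choose $p$ in the polytope to minimize
$$\Psi(p)=\Big\|\sum_i(p_i-p_i^0)r_i\Big\|^2-2\lambda\sum_ip_i^2 .$$

Suppose that $q>2D$ coordinates of $p$ lie strictly between $0$ and $2/k$. The directions supported on these coordinates that preserve the equations form a space of dimension greater than $q/2$. The Gram matrix of the corresponding $r_i$ has trace at most $q\lambda$. So this space contains a unit vector $u$ with $\|\sum_iu_ir_i\|^2<2\lambda$. Then $\Psi$ is strictly concave in the direction $u$, which contradicts the choice of $p$.

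Hence $p$ has at most $2D+k/2\le k$ nonzero coordinates. Since $\Psi(p)\le\Psi(p^0)\le0$, we get $\mathcal L(f_p)-\mathcal L(g)\le2\lambda\sum_ip_i^2\le4\lambda/k$. □

We next bound the Rademacher averages of small balls in the convex hull. To avoid logarithmic factors we use Gaussian small ball probabilities, which were applied to the entropy of convex hulls in [12].

**Lemma 11** *Suppose $F$ has approximation exponent $\beta$. Let $Q$ be the empirical distribution of $x_1,\ldots,x_n$, and let $\tau_1,\ldots,\tau_n$ be independent random signs. For all $r\ge0$ and $t\ge1$,*
$$\mathbf E\sup\Big\{\Big|\frac1n\sum_i\tau_iu(x_i)\Big|:\ u\in\mathrm{co}(F)-\mathrm{co}(F),\ \|u\|\le r\Big\}\le C\,\frac{t^{-\beta/2}+r\sqrt t}{\sqrt n}.$$

**Proof.** Identify $u$ with the vector $(u(x_i)/\sqrt n)_i$, and let $Z$ be a standard Gaussian vector in $\mathbb R^n$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so it is enough to bound $\mathbf E\sup_u|\langle Z,u\rangle|$. Let $j_0=\lfloor\log_2t\rfloor$ and
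$$V=\{z:\ |\langle z,u\rangle|\le\sqrt A\,2^{-\beta j_0/2-\beta|j-j_0|/4}\text{ for all }j\text{ and all }u\in H_j\}.$$
By Šidák's inequality [23], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$-\ln\mathbf{Pr}(Z\in V)\le C\sum_{j\le j_0}2^j(1+j_0-j)+C\sum_{j>j_0}2^j\exp\big(-2^{\beta(j-j_0)/2-1}\big)\le Ct .$$
Gaussian concentration [8], applied to the distance from $Z$ to $V$, gives $\mathbf{Pr}(Z\in V)\le\exp(-(\mathbf E\,\mathrm{dist}(Z,V))^2/2)$. So $\mathbf E\,\mathrm{dist}(Z,V)\le C\sqrt t$.

By Definition 7, $|\langle z,f\rangle|\le Ct^{-\beta/2}$ for all $z\in V$ and $f\in\mathrm{co}(F)$. Therefore $|\langle Z,u\rangle|\le Ct^{-\beta/2}+r\,\mathrm{dist}(Z,V)$ for every $u$ in the supremum. □

**Proof (Theorem 8).** We use the localization method of [6]. Let $f_0$ be $\epsilon/3$-optimal in $\mathrm{co}_k(F)$, and let $r^2=4\Gamma(\mathrm{co}_k(F))+3\epsilon$. By Lemma 10, $r^2\le C\kappa^{-1-\beta}$. Let $\mathcal B=\{f\in\mathrm{co}(F):\|f-f_0\|\le r\}$, and let
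$$\psi=\mathbf E\sup_{f\in\mathcal B}\Big|\frac1n\sum_i\tau_i(f-f_0)(X_i)\Big| .$$
By symmetrization and contraction [8], the squared empirical radius of $\mathcal B$ about $f_0$ has expectation at most $r^2+C\psi$. Lemma 11 with $t=\kappa$ therefore gives $\psi\le C\big(\kappa^{-\beta/2}+\sqrt{\kappa(r^2+\psi)}\big)/\sqrt n$. Solving for $\psi$,
$$\psi\le C\big(\kappa^{-\beta/2}/\sqrt n+\kappa/n\big).$$

Let $\mathcal L_n$ be the empirical loss. Symmetrization, contraction and Talagrand's inequality [8] show that, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal B}\big|(\mathcal L-\mathcal L_n)(f)-(\mathcal L-\mathcal L_n)(f_0)\big|\le C\Big(\psi+r\sqrt{\frac{\ln(1/\delta)}n}+\frac{\ln(1/\delta)}n\Big).$$
Since $\kappa^{1+\beta}\epsilon\le1$, the right side is at most $\epsilon/3$ for the stated sample size. On this event,
$$f\in\mathcal B\ \text{ and }\ \mathcal L_n(f)\le\mathcal L_n(f_0)+\epsilon/3\quad\Longrightarrow\quad\mathcal L(f)\le\mathcal L(f_0)+2\epsilon/3.\tag{5}$$

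It remains to show that the hypothesis $\hat f$ lies in $\mathcal B$. If it does not, let $f$ be the point at distance $r$ from $f_0$ on the segment to $\hat f$. Because $\mathcal L_n$ is convex, (5) applies to $f$. The parallelogram law then gives the contradiction
$$r^2=2\mathcal L(f)+2\mathcal L(f_0)-4\mathcal L\Big(\frac{f+f_0}2\Big)\le\frac{4\epsilon}3+4\Big(\Gamma(\mathrm{co}_k(F))+\frac\epsilon3\Big)<r^2 .\qquad\square$$

**Corollary 12** *Under the conditions of Theorem 2, and up to factors $\ln^C(1/\epsilon)$,*
$$m(\mathcal N_k,\epsilon,\delta)=\Theta\Big(\frac{\kappa+\ln(1/\delta)}{\kappa^{1+\beta}\epsilon^2}\Big),\qquad m^\circ(\mathcal N_k,\epsilon,\delta)=\Theta\Big(\frac{\kappa+\ln(1/\delta)}{\epsilon}\Big).$$

**Proof.** Theorems 2 and 8 and Lemma 9 give everything except the upper bound on $m^\circ$ when $\kappa=k$. Consider a bounded class whose empirical $L_2$ covering numbers at scale $t$ are at most $(C/t)^v$. For $n\ge Cv$, Rakhlin, Sridharan and Tsybakov [22, Theorem 3 and (19)] give an estimator whose excess loss is at most $C(v\ln(en/v)+\ln(1/\delta))/n$ with probability $1-\delta$. Covering the $k$ units and the vector of output weights separately shows that $\mathcal N_k$ satisfies this condition with $v=Ck$. □

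For general classes, Theorem 8 is sharp up to a constant.

**Theorem 13** *For every $\beta>0$ there is a class $F$ with approximation exponent $\beta$ such that, for all $1\le k\le\infty$, $\epsilon\le\epsilon_0(\beta)$ and $\delta\le1/8$,*
$$m(\mathrm{co}_k(F),\epsilon,\delta)\ge c\,\frac{\kappa+\ln(1/\delta)}{\kappa^{1+\beta}\epsilon^2}.$$

**Proof.** Let $\mathcal X=\{-1,1\}^{\mathbb N}$ and $F=\{t\,i^{-\beta/2}x_i:|t|\le1,\ i\ge1\}$. Definition 7 holds with $H_j=\{i^{-\beta/2}x_i:2^j\le i<2^{j+1}\}$.

For finite $k$, let $Q$ be uniform, $a=(2k)^{-1-\beta/2}$ and $y=a\sum_{i\le2k}x_i$. The sum of any $k$ of these $2k$ terms lies in $\mathrm{co}_k(F)$, and it is optimal by orthogonality. Choosing one term from each pair $\{2j-1,2j\}$ gives a tied $(k,\rho)$-cube with $\rho^2=ka^2/2$. Let $k'$ be the largest width for which $\rho^2\ge8\epsilon$. It is of order $\epsilon^{-1/(1+\beta)}$. For $k\le k'$, use Lemma 10 and the first part of Lemma 4. For $k>k'$, apply the second part to the cube of width $k'$. □

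## 5 Discussion

Fix $\delta$ and let the width be $k=\lceil\epsilon^{-a}\rceil$, with $0\le a\le1/(1+\beta)$. Corollary 12 shows that the sample complexity is $\epsilon^{-2+\beta a+o(1)}$. The exponent moves linearly from that of a single unit to that of the convex hull. At the far end it is $(2d+1)/(d+1)$ for threshold units and $(2d+3)/(d+3)$ for ReLU units.

The two parts of Corollary 12 separate two effects of width. The complexity $m^\circ$ of competing with the class rises, as parameter counting suggests. The additional cost of staying inside the class is the factor $\max\{1,k^{-1-\beta}/\epsilon\}$, and this factor falls faster. A decreasing upper bound holds well beyond two-layer networks: for every bounded class of pseudo-dimension $d$, the coefficient of $1/\epsilon^2$ for $\mathrm{co}_k(F)$ is $O(k^{-1/d})$.

The results have limits. The constants depend on $d$, and the gain $k^{\beta}$ is large only when $\ln k$ is large compared with $d$. The bounds for networks differ by a power of $\ln(1/\epsilon)$, and we do not know whether this gap can be removed. We have also not addressed the computational cost of minimizing the empirical loss at a fixed width.

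## Appendix

**Proof (Lemma 6).** We place the weight vectors at alternate vertices of many small regular polygons. Each polygon allows two choices, which symmetry makes equally good. The difference between the two choices oscillates rapidly, so the choices at different polygons hardly interact. Most of the work is to build a bounded target for which no other network does better.

Regular polygons are suggested by their optimality for energy minimization on the circle [11]. The division of a kernel into long and short ranges is the idea of Ewald summation. The target is built like the dual certificates of super-resolution [9].

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-cL})$. Since $k\le1/\epsilon$ and $L\ge\ln^2(1/\epsilon)$, multiplying by a fixed power of $k$ or $L$ preserves negligibility. Put $\eta=k^{-1-\beta}$.

### A.1 The kernel

For a signed measure $\mu=\sum_iv_i\delta_{\theta_i}$, let $f_\mu(x)=\sum_iv_i\sigma(\theta_i\cdot x)$, and let $|\mu|$ be its total variation. Then $\langle f_\mu,f_\nu\rangle=\iint K(\theta\cdot\theta')\,d\mu\,d\nu$, where $K$ is the arc-cosine kernel [10]:
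$$K(t)=\frac14+\frac{\arcsin t}{2\pi}\quad(s=0),\qquad K(t)=\frac{\sqrt{1-t^2}+t(\pi/2+\arcsin t)}{2\pi(d+1)}\quad(s=1).$$
In the expansion $K(t)=\sum_la_lt^l$ all coefficients are nonnegative. For $l\ge2$, the coefficient $a_l$ is of order $l^{-s-3/2}$ if $l-s$ is odd, and is zero otherwise. Each power $(\theta\cdot\theta')^l$ is a positive semidefinite kernel.

Let $h=ck^{-1/d}$. Take $c$ small enough that $h\le1/10$ and there are centres $o_1,\ldots,o_J\in S^d$ with $|o_i\pm o_j|>4h$ for $i\ne j$. (A condition with $\pm$ is meant for both signs.) Set
$$R=h/4,\qquad b=h/(16L),\qquad l_0=L/h^2,$$
and let $l_1$ be the least integer that is at least $L/b^2$ and has $l_1-s$ odd.

Split $K=K_{\rm lo}+K_{\rm mid}+K_{\rm hi}$ according to whether $l<l_0$, $l_0\le l<l_1$ or $l\ge l_1$. The short range part is $K_{\rm sh}=K_{\rm mid}+K_{\rm hi}$. We use the same subscripts for the corresponding inner products and seminorms of measures. Let $U_\nu(\theta)=\int K_{\rm mid}(\theta\cdot\theta')\,d\nu(\theta')$, and let $\nabla$ denote the gradient on the sphere. We use three facts.

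**(K1)** If $|\theta\pm\theta'|\ge h$, then $K_{\rm sh}(\theta\cdot\theta')$ is negligible. If $|\theta\pm\theta'|\ge b$, then $|\theta\cdot\theta'|^{l_1-2}$ and $K_{\rm hi}(\theta\cdot\theta')$ are negligible. This holds because $|\theta\pm\theta'|\ge t$ implies $|\theta\cdot\theta'|\le e^{-t^2/2}$.

**(K2)** $K_{\rm sh}(1)\preceq k^{-\beta}\preceq K_{\rm sh}(1-b^2/2)$. Indeed, $l_0^{-s-1/2}\approx k^{-\beta}$, and for the second inequality the terms with $l_0\le l\le2l_0$ suffice.

**(K3)** For $\theta,z\in S^d$,
$$|\nabla U_\nu(z)|\preceq\frac{k^{-\beta}|\nu|}h,\qquad|U_\nu(\theta)-U_\nu(z)-\nabla U_\nu(z)\cdot\theta|\preceq\frac{k^{-\beta}|\nu|}{h^2}\,|\theta-z|^2 .$$
This holds because the first two derivatives of $(\theta\cdot\theta')^l$ along a great circle are $O(\sqrt l)$ and $O(l)$, and $l_1\preceq h^{-2}$.

### A.2 The polygons

Write $k=M_1+\cdots+M_J$ with integers $L\le M_j\le2L$. We omit the index $j$ when discussing one polygon. Choose orthonormal vectors $e,e'$ orthogonal to its centre $o$, which is possible because $d\ge2$. The polygon has the $2M$ vertices
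$$z_q=\sqrt{1-R^2}\,o+R\big(\cos(\pi q/M)\,e+\sin(\pi q/M)\,e'\big),\qquad q\in\mathbb Z_{2M}.$$
They lie within $h/2$ of $o$ and are at least $4b$ apart. Let $\chi(z_q)=(-1)^q$. We identify measures on the vertices with vectors, and write $\|\cdot\|_2$ for the Euclidean norm of such a vector.

**Lemma 14** *The vector $\chi$ is an eigenvector of the matrix $(K_{\rm mid}(z_q\cdot z_{q'}))$, with an eigenvalue $g'\approx k^{-\beta}$. Every other eigenvalue is at least $g'+g''$, where $g''\succeq k^{-\beta}$. Moreover, $\|\chi\|_{\rm lo}$ is negligible.*

**Proof.** Let $t_q=z_0\cdot z_q=1-R^2+R^2\cos(\pi q/M)$. This is the characteristic function of a step that equals $1$ or $-1$ with probability $R^2/2$ each, and is $0$ otherwise. Let $S_l$ be a sum of $l$ independent such steps. The circulant matrix $((z_q\cdot z_{q'})^l)$ has the eigenvalues
$$E_l(i)=\sum_qt_q^l\cos(\pi iq/M)=2M\,\mathbf{Pr}(S_l\equiv i\bmod2M).$$
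Here $E_l(-i)=E_l(i)$, and the frequency $i=M$ corresponds to $\chi$.

The differences $d_l(i)=E_l(i)-E_l(i+1)$ satisfy
$$d_{l+1}(i)=(1-R^2)\,d_l(i)+\tfrac12R^2\big(d_l(i-1)+d_l(i+1)\big),$$
with $d_l(-1)=-d_l(0)$ and $d_l(M)=-d_l(M-1)$. Since $R^2\le1/2$, induction on $l$ gives $d_l(i)\ge0$ for $0\le i<M$. So, for every $l$, the smallest eigenvalue is $E_l(M)$ and the next is $E_l(M-1)$.

Now let $l_2=\ln M/\ln(1/t_1)$, which is of order $L^2\ln L/h^2$. For small $\epsilon$, the interval $[4l_2,6l_2]$ lies between $l_0$ and $l_1$. For $l$ in this interval, $M^{-6}\le t_1^l\le M^{-4}$. Also $0<t_q\le t_1^2$ for $q\ne0,\pm1$, and $1-\cos(\pi/M)\ge2/M^2$. Hence $E_l(M)\ge1-2Mt_1^l\ge1/2$, and
$$E_l(M-1)-E_l(M)=\sum_q(-1)^{q+1}t_q^l\big(1-\cos(\pi q/M)\big)\ge\frac{4t_1^l}{M^2}-4Mt_1^{2l}\ge2M^{-8}.$$
The coefficients $a_l$ in this interval have sum $\approx k^{-\beta}$. This gives the lower bounds on $g'$ and $g''$. The upper bound is $g'\le K_{\rm mid}(1)$.

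Finally, let $l<l_0$, so that $lR^2\le M/16$. The event $S_l\equiv M$ needs at least $M$ nonzero steps. Its probability is at most $\binom lMR^{2M}\le(3/16)^M$, which is negligible. □

### A.3 The cube

Let $g_j=g_j'+K_{\rm hi}(1)\approx k^{-\beta}$. Define $p>0$ and weights $w_j>0$ by
$$g_jw_j^2=p\ \text{ for all }j,\qquad\sum_jM_jw_j=1 .$$
Then $w_j\approx1/k$, $g_jw_j\approx\eta$ and $p\approx\eta/k$.

Let $\mu_j^{\pm}$ put mass $w_j$ on each vertex of polygon $j$ at which $\chi=\pm1$. Put $\bar\mu_j=(\mu_j^++\mu_j^-)/2$ and $\bar\mu=\sum_j\bar\mu_j$. Define
$$\bar f=f_{\bar\mu},\qquad\phi_j=\tfrac12\big(f_{\mu_j^+}-f_{\mu_j^-}\big).$$
Every $f_\tau$ then has exactly $k$ units, with positive weights that sum to one.

By Lemma 14, the contribution of $K_{\rm lo}$ to the Gram matrix of the $\phi_j$ is negligible. Using (K1) as well, we find that $\langle\phi_i,\phi_j\rangle$ is negligible for $i\ne j$, and that
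$$\|\phi_j\|^2=g_j\cdot2M_j(w_j/2)^2+\mathrm{negl}=M_jp/2+\mathrm{negl}.$$
So the eigenvalues of this Gram matrix lie in $[Lp/4,2Lp]$. Thus (1) holds with $\rho^2=JLp/4\approx\eta$.

### A.4 The target

For a vertex $z$ of polygon $j$, define the tangent vector
$$\xi_z=2\nabla U_{\mu_j^{\chi(z)}-\bar\mu_j}(z).$$
By (K3), $|\xi_z|\preceq\eta/h$. Let $\Lambda=L^{C_1}\eta$, where the large constant $C_1$ is fixed in A.5. Define
$$D(\theta)=\sum_j\ \sum_{z\in\text{polygon }j}\Big((\Lambda+g_jw_j)(\theta\cdot z)^{l_1}+(\xi_z\cdot\theta)(\theta\cdot z)^{l_1-1}\Big).$$
The first term will hold the units near the vertices. The second will cancel the first order gain from moving them.

**Lemma 15** *For any fixed $C_1$ there is a function $\psi$ with $\sup|\psi|\preceq k^{-\beta/2}$ such that $2\langle\psi,f_\mu\rangle=\int D\,d\mu$ for every $\mu$.*

**Proof.** Put $l=l_1$, and let $\mathcal H$ be the Hilbert space with reproducing kernel $(\theta\cdot\theta')^l$. It consists of the homogeneous polynomials of degree $l$, with the Euclidean norm of their symmetric coefficient tensors. The summand of $D$ at $z$ has squared norm $(\Lambda+g_jw_j)^2+|\xi_z|^2/l\preceq\eta^2$. The inner product of the summands at different vertices $z,z'$ contains the factor $(z\cdot z')^{l-2}$, so it is negligible. Hence $\|D\|_{\mathcal H}\preceq\eta\sqrt k$.

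Expand $t^l=\sum_i\pi_iP_i(t)$ in the Gegenbauer polynomials of $S^d$, normalized by $P_i(1)=1$. The $\pi_i$ are nonnegative, sum to one, and vanish unless $i-s$ is odd. Let $D=\sum_iD_i$ be the decomposition into spherical harmonics. It is orthogonal in $\mathcal H$, and the $i$th component space has kernel $\pi_iP_i$. So $\sup|D_i|\le\sqrt{\pi_i}\,\|D_i\|_{\mathcal H}$.

By the Funk–Hecke formula, $\int\sigma(\theta\cdot x)D_i(x)\,dQ(x)=\lambda_iD_i(\theta)$. When $i-s$ is odd, $|\lambda_i|\ge c(1+i)^{-(d+2s+1)/2}$ [2, Appendix D]. Take $\psi=\sum_iD_i/(2\lambda_i)$. The Cauchy–Schwarz inequality gives
$$\sup|\psi|\le C\|D\|_{\mathcal H}\Big(\sum_i\pi_i(1+i)^{d+2s+1}\Big)^{1/2}.$$

To bound the sum, apply the $q$th power of the negative spherical Laplacian to $(\theta\cdot z)^l$ and evaluate at $\theta=z$. The result is $\sum_i\pi_i(i(i+d-1))^q$. In tangent coordinates $u$ at $z$ the function is $(1-|u|^2)^{l/2}$, whose derivatives at $0$ of order at most $2q$ are $O(l^q)$. Thus $\sum_i\pi_ii^{2q}=O(l^q)$ for each fixed $q$. By Jensen's inequality,
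$$\sup|\psi|\preceq\eta\sqrt k\;l^{(d+2s+1)/4}\preceq k^{-1/2-\beta}\,k^{(1+\beta)/2}=k^{-\beta/2}.\qquad\square$$

The target is $y=\bar f+\psi$. Once $C_1$ is fixed, we choose $C_0\ge1$ so that $k\ge L^{C_0}$ implies $\sup|\psi|\le1/4$. Then $|y|\le5/4$.

We record the behaviour of $D$. If $\theta$ is farther than $b$ from all the vertices and their antipodes, then $D(\theta)$ is negligible. If $|\theta-z|\le b$ for a vertex $z$, then only the summand at $z$ is not negligible. In that case put $t=\theta\cdot z\ge1/2$. For large $C_1$ we have $|\xi_z\cdot\theta|\le|\xi_z|b\le\Lambda/2$, so $D(\theta)\ge-\mathrm{negl}$. Also,
$$\Lambda-D(\theta)+gw+\xi_z\cdot\theta=(\Lambda+gw)(1-t^{l_1})+(\xi_z\cdot\theta)(1-t^{l_1-1})+\mathrm{negl},$$
and $1-t^{l_1}\ge|\theta-z|^2/(2b^2)$. Writing $W=\Lambda-D$, we obtain
$$W(z)=-gw+\mathrm{negl},\qquad W(\theta)\ge-gw-\xi_z\cdot\theta+\frac{\Lambda}{4b^2}|\theta-z|^2-\mathrm{negl}.\tag{6}$$

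### A.5 No network does better

Let $f_\mu\in\mathcal N_k$ have units $(v_i,\theta_i)$ with $v_i\ne0$. Define
$$\mathcal E(\mu)=\|\mu-\bar\mu\|_{\rm sh}^2+\sum_i\big(\Lambda|v_i|-v_iD(\theta_i)+p\big).$$
Up to a constant that does not depend on $\mu$, the loss of $f_\mu$ is
$$\|f_\mu-\bar f\|^2-\int D\,d\mu\ \ge\ \mathcal E(\mu)-\Lambda-pk .\tag{7}$$
The inequality holds because $K_{\rm lo}$ is positive semidefinite, $\sum_i|v_i|\le1$, and there are at most $k$ units.

For each $f_\tau$, (7) is an equality up to a negligible term, and A.3 and (6) give $\mathcal E=kp/2+\mathrm{negl}$. Negligible quantities are smaller than $\epsilon$ when $\epsilon$ is small. So it is enough to prove that every network satisfies
$$\mathcal E(\mu)\ge kp/2-\mathrm{negl}.\tag{8}$$
In the rest of the proof, the exponents hidden by $\preceq$ do not depend on $C_1$.

*Separating the polygons.* Both $K_{\rm sh}$ and $D$ have parity $(-1)^{s+1}$. So replacing a unit $(v,\theta)$ by $((-1)^{s+1}v,-\theta)$ does not change $\mathcal E$. We may therefore assume that no $\theta_i$ is within $b$ of the antipode of a vertex.

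Call a unit *good* if $v_i>0$ and $\theta_i$ is within $b$ of a vertex. Each other unit contributes at least $(\Lambda-\mathrm{negl})|v_i|$ to the sum in $\mathcal E$. Let $\mu_j$ consist of the good units at polygon $j$. Call the polygon *heavy* if $|\mu_j|>L^{C_2}/k$, and *light* otherwise. The constant $C_2$ is chosen below.

By (K2), there is a number $A\preceq1$ with $A\,K_{\rm sh}(1-b^2/2)\ge3g_j$ for all $j$. Let $\omega=\sum_j\omega_j$, where $\omega_j=\mu_j-\bar\mu_j$ for light polygons and $\omega_j=A\bar\mu_j$ for heavy ones. We use the inequality
$$\|\mu-\bar\mu\|_{\rm sh}^2\ge2\langle\mu-\bar\mu,\omega\rangle_{\rm sh}-\|\omega\|_{\rm sh}^2 .$$
Each $\omega_j$ is supported within $h$ of $o_j$ and has $|\omega_j|\preceq1/k$. Any $\theta$ is within $2h$ of $o_j$ or $-o_j$ for at most one $j$. So (K1) and (K2) give $|\langle\delta_\theta,\omega\rangle_{\rm sh}|\preceq\eta$. For large $C_1$, the total contribution of the units that are not good is therefore nonnegative. Terms involving two different polygons are negligible. Hence $\mathcal E(\mu)\ge\sum_j\mathcal E_j-\mathrm{negl}$, where
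$$\mathcal E_j=2\langle\mu_j-\bar\mu_j,\omega_j\rangle_{\rm sh}-\|\omega_j\|_{\rm sh}^2+\sum_{i\text{ good at }j}\big(v_iW(\theta_i)+p\big).$$
Since $\sum_jM_j=k$, it remains to show that $\mathcal E_j\ge M_jp/2-\mathrm{negl}$ for each $j$.

*Heavy polygons.* For large $C_1$, (6) gives $W(\theta_i)\ge-gw-|\xi_z|^2b^2/\Lambda-\mathrm{negl}\ge-2gw$. The choice of $A$ gives $2\langle\mu_j,\omega_j\rangle_{\rm sh}\ge3gw|\mu_j|$. So
$$\mathcal E_j\ge gw|\mu_j|-(2A+A^2)\|\bar\mu_j\|_{\rm sh}^2 .$$
The subtracted term and $Mp/2$ are both $\preceq\eta/k$, while $gw\approx\eta$. Hence $\mathcal E_j\ge Mp/2$ for a constant $C_2$ that does not depend on $C_1$.

*Light polygons.* Here the first two terms of $\mathcal E_j$ sum to $\|\mu_j-\bar\mu_j\|_{\rm sh}^2$. Let $n_z$ be the number of good units near the vertex $z$, and let $\nu_z$ be their total weight. Call $z$ *occupied* if $n_z\ge1$, and read $\nu_z^2/n_z$ as zero otherwise.

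All inner products between the points involved are positive. So we may drop the terms for distinct pairs of good units, and (K1) gives
$$\|\mu_j-\bar\mu_j\|_{\rm hi}^2\ge K_{\rm hi}(1)\sum_z\Big(\frac{\nu_z^2}{n_z}-w\nu_z+\frac{w^2}4\Big)-\mathrm{negl}.\tag{9}$$
Let $\nu=\sum_z\nu_z\delta_z$ and $U=U_{\nu-\bar\mu_j}$. Write $\nu-\bar\mu_j=a\chi+u$ with $u\perp\chi$. By Lemma 14,
$$\|\mu_j-\bar\mu_j\|_{\rm mid}^2\ge g'\sum_z\Big(\nu_z-\frac w2\Big)^2+g''\|u\|_2^2+2\int U\,d(\mu_j-\nu).\tag{10}$$

We first collect the terms that belong to a vertex $z$ and do not depend on the positions of the units. These are the summands in (9) and (10), the term $-gw\nu_z$ from (6), and $n_zp$. If $z$ is not occupied, they total $p/4$. If $z$ is occupied, then since $g=g'+K_{\rm hi}(1)$ and $p=gw^2$, they total
$$\frac p4+g'\big((\nu_z-w)^2+(n_z-1)w^2\big)+K_{\rm hi}(1)\frac{(\nu_z-n_zw)^2}{n_z}\ \ge\ \frac p4+g'(\nu_z-w)^2 .$$

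The terms that depend on the positions come from (6) and from the integral in (10). Let $\zeta_z=2\nabla U(z)-\xi_z$, which is orthogonal to $z$. By (K3), for large $C_1$ a unit near $z$ contributes at least
$$v_i\Big(\zeta_z\cdot(\theta_i-z)+\frac{\Lambda}{8b^2}|\theta_i-z|^2\Big)\ge-\frac{2b^2}{\Lambda}\,v_i|\zeta_z|^2 .$$
Put $\Delta^2=\|u\|_2^2+\sum_{z\text{ occupied}}(\nu_z-w)^2$. Since there are $2M$ vertices, we have shown that
$$\mathcal E_j\ge\frac{Mp}2+\min\{g',g''\}\,\Delta^2-\frac{2b^2}\Lambda\sum_z\nu_z|\zeta_z|^2-\mathrm{negl}.\tag{11}$$

Finally we bound $\zeta_z$ in terms of $\Delta$. Assume $a\ge0$, as the other case is symmetric. For every vertex, $|a-w/2|\le\mathrm{dist}(\nu_z,\{0,w\})+|u_z|$. Therefore
$$\|\nu-\mu_j^+\|_2^2=2M(a-w/2)^2+\|u\|_2^2\le3\Delta^2 .$$
By definition, $\zeta_z=2\nabla U_{\nu-\mu_j^{\chi(z)}}(z)$. There are two cases for an occupied vertex $z$.

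- If $\chi(z)=1$, we use $|\nu-\mu_j^+|\le\sqrt{6M}\,\Delta\preceq\Delta$.
- If $\chi(z)=-1$, then $w\le|\nu_z-w|+\nu_z\le3\Delta$. As the polygon is light, $|\nu-\mu_j^-|\preceq1/k\preceq\Delta$.

In both cases (K3) gives $|\zeta_z|\preceq k^{-\beta}\Delta/h$. Since $b\le h$ and $\sum_z\nu_z\preceq1/k$,
$$\frac{2b^2}\Lambda\sum_z\nu_z|\zeta_z|^2\preceq\frac\eta\Lambda\,k^{-\beta}\Delta^2=L^{-C_1}k^{-\beta}\Delta^2 .$$
By Lemma 14, the left side is at most $\min\{g',g''\}\Delta^2$ once $C_1$ is large enough. Then (11) gives $\mathcal E_j\ge Mp/2-\mathrm{negl}$. This proves (8), so every $f_\tau$ is $\epsilon$-optimal in $\mathcal N_k$ for the target $y$. □
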